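# A mean–variance proof of the interpolation threshold in adversarially-trained linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training fits a model to worst-case perturbations of its inputs. For overparametrized linear regression, Ribeiro, Zachariah, Bach and Schön showed that the minimum-norm interpolator solves this problem exactly when the perturbation radius does not exceed an explicit threshold. Their proof, and that of its recent extension, rely on the subdifferential of the adversarial risk. We show that: (A) The theorem has a short proof without subgradients or optimality conditions. The risk is a squared mean plus a variance, the variance cannot affect the optimality of an interpolator, and minimizing the mean is itself a minimum-norm interpolation problem. (B) The prediction error bound of the same paper also has a short proof, with smaller constants and a weaker hypothesis. (C) The threshold is the same for all smooth, convex, strictly increasing functions of the absolute error.

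## 1 Introduction

Linear regression is one of the few settings in which the effect of adversarial training can be described exactly. Given data $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i=1,\dots,n$, a norm $\|\cdot\|$ and a radius $\delta>0$, the method minimizes

$$
R^{\rm adv}(\beta)=\frac1n\sum_{i=1}^n\max_{\|\Delta x_i\|\le\delta}|y_i-(x_i+\Delta x_i)^\top\beta|^2 . \tag{1}
$$

The main theorem of Ribeiro et al. [1, Theorem 1] identifies the radii for which the minimum-norm interpolator minimizes (1). It explains why adversarial training starts to interpolate at a positive radius, whereas ridge regression and Lasso do so only in the limit.

Our proof starts from the identity below. Let $X$ be the matrix with rows $x_i^\top$, let $y$ be the vector of outputs, and let $\|\beta\|_*=\max_{\|x\|\le1}x^\top\beta$ be the dual norm.

> **Proposition 1 (Mean–variance formulation).** Let $V(r)$ be the variance of the numbers $|r_1|,\dots,|r_n|$, each with weight $1/n$. Then
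> $$
> R^{\rm adv}(\beta)=L(\beta)^2+V(y-X\beta),\qquad L(\beta)=\tfrac1n\|y-X\beta\|_1+\delta\|\beta\|_* . \tag{2}
> $$

The variance depends only on the residual and vanishes to second order at an interpolator, so only $L$ matters there. The contributions are as follows.

- **A.** We prove *both directions of the interpolation theorem, for every norm*, by comparing two minimum-norm problems (Section 4).
- **B.** We prove the *prediction error bound* of [1] without first bounding the norm of the estimator (Section 5).
- **C.** We carry the argument in A over to *general loss functions* (Section 6).

Sections 3 and 4 contain the whole proof of A and do not depend on the rest.

## 2 Related work

**Adversarial training and interpolation.** The existence of an interpolation threshold for $\ell_2$ and $\ell_\infty$ attacks appears in [2], and its value for a general norm in [1]. Stefansson, Vävinggren and Ribeiro [3, Theorem 5] extend the result to Wasserstein-robust regression. They also state it in the form needed when the dual problem has several solutions, which we adopt.

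The proofs in [1] and [3] have three ingredients:

1. the duality formula for minimum-norm interpolation;
2. a computation of the subdifferential of the risk by the rules of nonsmooth calculus;
3. a lemma matching dual solutions with subgradients of $\|\cdot\|_*$ ([1, Lemma 1], [3, Lemma 8]).

These are then combined to decide when the subdifferential contains zero. *Of the three we need only the first, which we derive in Section 3. The rest of our proof uses (2) and the triangle inequality.*

**Exact penalties and minimum-norm problems.** For $\ell_\infty$ attacks, $L$ is the LAD-Lasso objective [4]. It is classical that a nonsmooth penalty enforces a constraint exactly once its weight exceeds the dual norm of a Lagrange multiplier [5, 6]. The conclusion of our Step 2 is an instance of that principle, although we do not invoke it. Treating minimum-norm problems by the Hahn–Banach theorem is also classical [7, Chapter 5]. Absorbing residuals into extra identity columns is a familiar device in sparse error correction [8]. *What we add is the reduction of adversarial training to this setting through (2).*

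**Prediction error.** The bound of [1, Theorem 2] was sharpened and extended in [3, Section 5.1], and faster rates under sparsity are given in [9]. Both [1] and [3] first control the norm of the estimator. Like [3], we start from the basic inequality used for Lasso [10, Chapter 7]. *We observe that the norm of the estimator cancels from it.*

## 3 Background

**Worst-case errors (proof of Proposition 1).** As $\Delta x_i$ ranges over the ball of radius $\delta$, the number $\Delta x_i^\top\beta$ ranges over $[-\delta\|\beta\|_*,\delta\|\beta\|_*]$. The largest absolute error on sample $i$ is therefore

$$
f_i(\beta)=|y_i-x_i^\top\beta|+\delta\|\beta\|_* , \tag{3}
$$

which is the closed form used in [1, 2]. The numbers $f_i(\beta)$ have mean $L(\beta)$. Their variance is $V(y-X\beta)$, because a common shift does not change a variance. Their mean square is $R^{\rm adv}(\beta)$, and (2) follows. ∎

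**Minimum-norm interpolation.** A minimum-norm interpolator is a minimizer of $\|\beta\|_*$ subject to $X\beta=y$. For any $A\in\mathbb R^{n\times k}$ of full row rank, and any norm $N$ on $\mathbb R^k$ with dual norm $N_*$,

$$
\min_{Aw=y}N_*(w)=\max_{N(A^\top\alpha)\le1}\alpha^\top y . \tag{4}
$$

Indeed, the right side is the norm of the linear functional $A^\top\alpha\mapsto\alpha^\top y$ on the row space of $A$. The extensions of this functional to $\mathbb R^k$ are the maps $u\mapsto u^\top w$ with $Aw=y$. No extension has smaller norm. One has equal norm by the Hahn–Banach theorem, which says that a bounded linear functional on a subspace extends to the whole space with the same norm. This is the only outside result we use.

## 4 The interpolation threshold in the overparametrized regime

> **Theorem 1 ([1, 3]).** Let $X$ have full row rank. Let $\hat\alpha$ solve the dual problem $\max_{\|X^\top\alpha\|\le1}\alpha^\top y$, with least $\ell_\infty$-norm if there are several solutions, and put
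> $$\bar\delta=(n\|\hat\alpha\|_\infty)^{-1}.$$
> For $\delta>0$, a minimum-norm interpolator $\hat\beta$ minimizes $R^{\rm adv}$ if and only if $\delta\le\bar\delta$.

**Remark 1 (Choice of $\hat\alpha$).** When the dual solution is unique, this is the statement in [1]. Otherwise a choice has to be made. Take $\ell_\infty$ attacks with $x_1=(1,0,0)$, $x_2=(0,\frac12,0)$ and $y=(1,0)$. Every $\alpha=(1,a)$ with $|a|\le2$ solves the dual problem, and $(n\|\alpha\|_\infty)^{-1}$ takes all values in $[\frac14,\frac12]$. If $y=0$, then $\hat\alpha=0$ and we read $\bar\delta=\infty$.

**Proof of Theorem 1.**

*Step 1: $\hat\beta$ minimizes $R^{\rm adv}$ if and only if it minimizes $L$.* By (2), $R^{\rm adv}\ge L^2$ with equality at $\hat\beta$. Since $L\ge0$, this gives the "if" part.

Conversely, suppose $L(\beta)=L(\hat\beta)-\eta$ with $\eta>0$, and let $r=y-X\beta$. For $0<t\le1$, the point $\beta_t=(1-t)\hat\beta+t\beta$ has residual $tr$. By (2) and the convexity of $L$,

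$$
R^{\rm adv}(\beta_t)\le\big(L(\hat\beta)-t\eta\big)^2+t^2V(r)=R^{\rm adv}(\hat\beta)-2t\eta L(\hat\beta)+O(t^2).
$$

Since $L(\hat\beta)\ge\eta>0$, this is less than $R^{\rm adv}(\hat\beta)$ for small $t$.

*Step 2: $\hat\beta$ minimizes $L$ if and only if $\delta\le\bar\delta$.* Write the residual of $\beta$ as $n\delta s$, so that

$$
X\beta+n\delta s=y,\qquad L(\beta)/\delta=\|\beta\|_*+\|s\|_1 .
$$

Minimizing $L$ is thus minimum-norm interpolation with the matrix $[\,X\ \ n\delta I\,]$, in the norm dual to $N(u,v)=\max(\|u\|,\|v\|_\infty)$. Applying (4) to this matrix and to $X$ gives

$$
\begin{aligned}
\min_\beta L(\beta)/\delta&=\max\{\alpha^\top y:\ \|X^\top\alpha\|\le1,\ \ n\delta\|\alpha\|_\infty\le1\},\\
L(\hat\beta)/\delta=\|\hat\beta\|_*&=\max\{\alpha^\top y:\ \|X^\top\alpha\|\le1\}.
\end{aligned}
$$

The two values agree exactly when some maximizer of the second problem satisfies $n\delta\|\alpha\|_\infty\le1$, that is, when $\delta\le\bar\delta$. ∎

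The proof also explains the formula for $\bar\delta$. Near an interpolator, adversarial training acts as if each sample had an extra feature of its own, of size $n\delta$. The threshold is the size beyond which these features lower the cost of interpolating $y$.

**Remark 2 (No other minimizers below the threshold).** Let $\beta$ have residual $r$. By (4),

$$
\|\hat\beta\|_*=\hat\alpha^\top(X\beta+r)\le\|\beta\|_*+\|\hat\alpha\|_\infty\|r\|_1 .
$$

Hence

$$
\sqrt{R^{\rm adv}(\beta)}\ \ge\ L(\beta)\ \ge\ \sqrt{R^{\rm adv}(\hat\beta)}+\big(1-\delta/\bar\delta\big)\tfrac1n\|r\|_1 .
$$

For $\delta<\bar\delta$, every minimizer of $R^{\rm adv}$ therefore interpolates. It has minimum norm because $R^{\rm adv}(\beta)=\delta^2\|\beta\|_*^2$ on interpolators.

## 5 Prediction error under a fixed design

We now let $X$ be arbitrary and assume that $y=X\beta^*+\varepsilon$. The next result is proved in Appendix A.

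> **Theorem 2.** Suppose $\|X^\top\varepsilon\|\le\kappa\delta\|\varepsilon\|_1$ with $0\le\kappa<1$. Every minimizer $\tilde\beta$ of $R^{\rm adv}$ satisfies
> $$
> \frac1n\|X(\tilde\beta-\beta^*)\|_2^2\le\frac{2}{1-\kappa}\,\delta\|\beta^*\|_*\frac{\|\varepsilon\|_1}{n}+\frac{1}{1-\kappa^2}\,\delta^2\|\beta^*\|_*^2 . \tag{5}
> $$

Under the hypothesis of [1, Theorem 2] we can take $\kappa=\frac13$. The two constants are then $3$ and $\frac98$, in place of $8$ and $80$. Under the hypothesis of [3], specialized to adversarial training, we can take $\kappa=\frac12$. This gives $4$ and $\frac43$ in place of $6$ and $2$. As in those papers, the hypothesis does not change when the noise is rescaled.

**Remark 3 (Range of $\kappa$).** No bound of this form holds at $\kappa=1$. Take $n=p=1$, $x_1=\varepsilon_1=\delta=1$ and $\beta^*=0$. Then $\tilde\beta=1$ minimizes $(|1-\beta|+|\beta|)^2$ and has prediction error $1$, although $\|\beta^*\|_*=0$.

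## 6 Extension to general loss functions

The squared loss enters the proof of Theorem 1 only in Step 1, where Jensen's inequality can take the place of (2). Appendix B gives the details.

> **Theorem 3.** Let $\ell:[0,\infty)\to\mathbb R$ be convex, strictly increasing, and differentiable on $(0,\infty)$. Theorem 1 holds, with the same $\bar\delta$, for
> $$
> R^{\rm adv}_\ell(\beta)=\frac1n\sum_{i=1}^n\max_{\|\Delta x_i\|\le\delta}\ell\big(|y_i-(x_i+\Delta x_i)^\top\beta|\big).
> $$

## 7 Conclusion

At an interpolator all samples have the same worst-case error, so optimality there depends only on the mean of these errors. Minimizing that mean is a minimum-norm problem whose dual has one extra constraint, $n\delta\|\alpha\|_\infty\le1$. The threshold of [1] can be read off from this constraint. Above the threshold the variance in (2) starts to matter, and it may be useful for measuring how far adversarial training departs from LAD-Lasso.

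## Appendix

### A Prediction error under a fixed design: proof of Theorem 2

Let $h=X(\tilde\beta-\beta^*)$, so that the residual of $\tilde\beta$ is $\varepsilon-h$. Put

$$
E=\tfrac1{\sqrt n}\|h\|_2,\quad a=\delta\|\beta^*\|_*,\quad b=\delta\|\tilde\beta\|_*,\quad e=\tfrac1n\|\varepsilon\|_1,\quad \rho=\tfrac1n\|\varepsilon-h\|_1 .
$$

The hypothesis gives $\frac1n\varepsilon^\top h\le\frac1n\|X^\top\varepsilon\|\,\|\tilde\beta-\beta^*\|_*\le\kappa e(a+b)$. Expanding $R^{\rm adv}(\tilde\beta)\le R^{\rm adv}(\beta^*)$ with (3), we obtain

$$
E^2+2b\rho+b^2\ \le\ \tfrac2n\varepsilon^\top h+2ae+a^2\ \le\ 2\kappa be+2(1+\kappa)ae+a^2 .
$$

The triangle and Cauchy–Schwarz inequalities give $e\le\rho+E$, so

$$
2\kappa be\le2\kappa b\rho+2\kappa bE\le2b\rho+b^2+\kappa^2E^2 .
$$

After substitution, every term containing $b$ cancels. What remains is $(1-\kappa^2)E^2\le2(1+\kappa)ae+a^2$, which is (5). ∎

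### B General loss functions: proof of Theorem 3

Only Step 1 needs to be redone. Since $\ell$ is increasing, (3) gives $R^{\rm adv}_\ell(\beta)=\frac1n\sum_i\ell(f_i(\beta))$. All the numbers $f_i(\hat\beta)$ equal $c=L(\hat\beta)$.

If $\hat\beta$ minimizes $L$, then Jensen's inequality gives, for every $\beta$,

$$
R^{\rm adv}_\ell(\beta)\ge\ell(L(\beta))\ge\ell(c)=R^{\rm adv}_\ell(\hat\beta).
$$

Conversely, suppose $L(\beta)=c-\eta$ with $\eta>0$. Then $c>0$ and $\ell'(c)\ge(\ell(c)-\ell(0))/c>0$. Each $f_i$ is convex, so for $\beta_t=(1-t)\hat\beta+t\beta$ with $0<t\le1$,

$$
R^{\rm adv}_\ell(\beta_t)\le\frac1n\sum_{i=1}^n\ell\big(c+t(f_i(\beta)-c)\big)=\ell(c)-t\eta\,\ell'(c)+o(t).
$$

This is less than $R^{\rm adv}_\ell(\hat\beta)$ for small $t$. ∎
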